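# The Smooth LASSO Can Owe Its Zeros to the Approximation of Its Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-LASSO estimator for function-on-function linear regression is defined by penalizing the $L^1$ norm of a spline. It is computed by penalizing a weighted $\ell^1$ norm of the B-spline coefficients. We prove that these two estimators can have entirely different null regions. Let the knots be fixed and evenly spaced, and let the roughness penalty in the response argument $t$ be negligible. Let the coefficient function be a spline with positive coefficients up to a knot in $t$ and zero beyond it. For every nondegenerate predictor, under the usual LASSO tuning, the weighted estimator is then sign consistent. The exact estimator is sign consistent if and only if the splines in $t$ have degree at most one. For quadratic and cubic splines, the false positives reach the boundary of the domain for every nonzero spline coefficient function supported away from both ends in $t$. Under further conditions they cover almost the whole null region. Refining the knots need not reconcile the estimators: for cubic splines and a class of smooth data, their null regions differ by a fixed area along a set of knot counts of positive density.

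## 1. Introduction

In the function-on-function linear regression model (Ramsay and Silverman, 2005), response curves depend on predictor curves through

$$
Y_i(t)=\int_{\mathcal S}X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in\mathcal T,\quad i=1,\dots,n. \tag{1}
$$

The set on which the coefficient function $\beta$ vanishes is its *null region*. For scalar responses, estimators designed to find it were proposed by James et al. (2009), Zhou et al. (2013) and Lin et al. (2017).

For model (1), Centofanti et al. (2022) introduced the S-LASSO estimator. It minimizes, over tensor product splines, the sum of a least squares term, two roughness penalties and the *functional LASSO penalty*, which is the $L^1$ norm. Their Theorem 1 approximates this norm by a weighted $\ell^1$ norm of the B-spline coefficients, in order to simplify the computation. Their algorithm solves the weighted problem, and the irrepresentable condition in their sign consistency theorem is derived from it.

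Closeness of two objective functions says little about the zeros of their minimizers. We therefore ask whether the estimator defined by the exact penalty has the zeros that the computed estimator has. Our answer has three parts. All concern evenly spaced knots in $t$ and a negligible roughness penalty in $t$.

First, there is a threshold in the spline order. Fix the knots and let $\beta$ be a spline whose coefficients are positive up to a knot in $t$ and zero afterwards. For every nondegenerate predictor, the weighted estimator is sign consistent at every order. The exact estimator is sign consistent for constant and linear splines in $t$, and for no higher order (Theorem 1).

Second, for quadratic and cubic splines the failure is not confined to the edge of the support. With fixed knots, if $\beta$ is any nonzero spline supported away from both ends of $\mathcal T$, the exact estimate reaches one of those ends with probability tending to one (Theorem 2 and Corollary 1). Theorem 3 gives conditions, satisfied by stationary periodic predictors when the non-null region is wide enough and both roughness penalties are negligible, under which the exact estimate in the setting of Theorem 1 is nonzero almost everywhere.

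Third, the discrepancy survives as the number of knots grows. We show this for cubic splines and smooth data for which the problem reduces to soft thresholding in $t$ (Theorem 4).

The criterion behind Theorem 1 is of irrepresentable type (Zhao and Yu, 2006; Zou, 2006; Vaiter et al., 2018). Here it can be decided for all predictors at once. The closest work on the discretization of an $L^1$ penalty is in optimal control. There the $L^1$ norm of a piecewise linear function is replaced by a nodal sum and the error is bounded in norm (Casas et al., 2012; Song et al., 2021). Saff and Tashev (1999) and Houston et al. (2019) study when best $L^1$ approximation by piecewise linear functions oscillates near a jump. These works concern degree one, which lies on the favourable side of our threshold. We know of no earlier comparison of the null regions for differentiable splines.

Section 2 defines the estimators. Section 3 states their properties, and Section 4 treats refinement of the knots. Section 5 concludes. The Supplementary Material contains the proofs.

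## 2. Methodology

### 2.1 The exact and the weighted estimator

Let $\mathcal S=[0,1]$, and rescale $\mathcal T$ to $[0,L]$ so that its knots are the integers. Let $U$ be any spline space on $\mathcal S$, with B-splines $\psi^s_i$. Let $V$ be the space of splines of order $k$ on $\mathcal T$ with simple interior knots; cubic splines have $k=4$. Boundary knots are repeated as usual. The B-splines $\psi_1,\dots,\psi_{L+k-1}$ of $V$ thus sum to one, and $\psi_j$ has support $[j-k,j]\cap\mathcal T$.

For $b<L$, the space $V_b=\operatorname{span}(\psi_1,\dots,\psi_b)$ consists of the splines that vanish on $(b,L)$. Its $L^2$-orthogonal complement in $V$ is $V_b^\perp$. We call $\mathcal S\times(j-1,j)$ *row* $j$. A row is *null* for a function that vanishes identically on it. Unmarked norms and inner products are those of $L^2$.

For $\alpha=\sum\alpha_{ij}\psi_i^s\otimes\psi_j\in U\otimes V$, put

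$$
F(\alpha)=\sum_{i=1}^n\Big\|Y_i-\int_{\mathcal S}X_i(s)\alpha(s,\cdot)\,ds\Big\|^2+\lambda_s\|\partial_s^{m_s}\alpha\|^2+\lambda_t\|\partial_t^{m_t}\alpha\|^2,
$$

$$
\|\alpha\|_1=\iint|\alpha|,\qquad \|\alpha\|_w=\sum_{i,j}|\alpha_{ij}|\int\psi_i^s\int\psi_j .
$$

Here $\lambda_s,\lambda_t\ge0$. Given $\lambda_L>0$, the *exact estimator* $\hat\beta_E$ is any minimizer of $F+\lambda_L\|\cdot\|_1$ over $U\otimes V$. The *weighted estimator* $\hat\beta_W$ is any minimizer of $F+\lambda_L\|\cdot\|_w$. The first is the definition given by Centofanti et al. (2022), and the second is what they compute. We have $\|\alpha\|_1\le\|\alpha\|_w$, with equality when all coefficients are nonnegative.

### 2.2 Removing the predictor from the optimality conditions

Let $\Xi(s,t)=\sum_iX_i(s)\varepsilon_i(t)$. The derivative of $F$ at $f$ in the direction $\alpha$ is

$$
F'(f)\alpha=2A(f-\beta,\alpha)+2\lambda_s\langle\partial_s^{m_s}f,\partial_s^{m_s}\alpha\rangle+\lambda_LR_f(\alpha), \tag{2}
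$$

where

$$
A(f,\alpha)=\sum_i\int_{\mathcal T}\langle X_i,f(\cdot,t)\rangle\langle X_i,\alpha(\cdot,t)\rangle\,dt,
\qquad
\lambda_LR_f(\alpha)=2\lambda_t\langle\partial_t^{m_t}f,\partial_t^{m_t}\alpha\rangle-2\langle\Xi,\alpha\rangle .
$$

We measure the noise and the roughness penalty in $t$, relative to $\lambda_L$, by

$$
\Delta(f)=\sup_{0\ne\alpha\in U\otimes V}|R_f(\alpha)|/\|\alpha\|_1 .
$$

If $\lambda_t=0$, then $\Delta(f)\le2\|\Xi\|_\infty/\lambda_L$, whatever the knots.

The first two terms of (2) act as the identity in $t$. Hence, for every subspace $V'\subset V$,

$$
f,\beta\in U\otimes V',\quad \alpha\in U\otimes V'^{\perp}
\quad\Longrightarrow\quad |F'(f)\alpha|\le\lambda_L\Delta(f)\|\alpha\|_1 . \tag{3}
$$

In these directions, optimality depends neither on the covariance of the predictor nor on $\lambda_s$.

## 3. Theoretical Properties of the Two Estimators

The asymptotic results of this section use the following conditions.

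**C.1** The spaces $U$ and $V$ are fixed, and $\beta\in U\otimes V$. The pairs $(X_i,\varepsilon_i)$ are i.i.d. and centred, $X_i$ is independent of $\varepsilon_i$, and $E\|X_i\|^2+E\|\varepsilon_i\|^2<\infty$. The form $K(u,u')=E\langle X_i,u\rangle\langle X_i,u'\rangle$ is positive definite on $U$.

**C.2** $\lambda_L/\sqrt n\to\infty$, $\lambda_L=o(n)$, $\lambda_s=o(n)$ and $\lambda_t=o(\lambda_L)$.

**C.3** For some $1\le a<L$, the coefficients of $\beta$ satisfy $\beta_{ij}>0$ for $j\le a$ and $\beta_{ij}=0$ for $j>a$.

C.1 excludes approximation error, so it is the most favourable setting for exact recovery. Positive definiteness holds whenever the covariance operator is injective. C.2 contains the usual range of $\lambda_L$ for selection by the LASSO. The sign consistency theorem of Centofanti et al. (2022), which concerns growing spline spaces, also makes $\lambda_t$ negligible relative to $\lambda_L$. Under C.3, the null region consists of the rows above row $a$.

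We call an estimator *sign consistent* if, with probability tending to one, it has the sign of $\beta$ at every point.

**Theorem 1.** *Assume C.1–C.3.*

*(a) For every $k\ge1$, $\hat\beta_W$ is sign consistent.*

*(b) For $k\le2$, $\hat\beta_E$ is sign consistent.*

*(c) For $k\ge3$, the probability that $\hat\beta_E$ vanishes identically on the null region tends to zero.*

A spline in $U\otimes V$ vanishes on the null region once it vanishes at finitely many suitable points. Part (c) therefore also excludes sign consistency at each point separately. Moreover, the two penalties agree exactly at $\beta$ and, with probability tending to one, at $\hat\beta_W$. The discrepancy is thus invisible in the approximation error at either function.

**Remark 1.** No other choice of $\lambda_L$ or $\lambda_s$ restores sign consistency. Under C.1, C.3 and $\lambda_t=o(\lambda_L)$ alone, the probability that $\hat\beta_E$ has the correct sign everywhere is at most $1/2+o(1)$ for $k\ge3$.

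The next result describes how far the false positives extend. It is deterministic, and holds for every sample and every number of knots. The constant $\rho=0.53528\ldots$ is defined in Supplementary Material A.

**Theorem 2.** *There are absolute constants $a_0$ and $c>0$ with the following property. Let $k\in\{3,4\}$ and $0\ne\beta\in U\otimes V$, and let $a$ be the last non-null row of $\beta$. Suppose that row $a$ is non-null for $\hat\beta_E$ and that $\Delta=\Delta(\hat\beta_E)<1$. Let $b$ be the last non-null row of $\hat\beta_E$. Then all the rows $a,\dots,b$ are non-null for $\hat\beta_E$, and the following hold.*

*(a) If $k=3$, $a\ge a_0$ and $\Delta<c$, then $b=L$.*

*(b) If $k=4$, $a\ge a_0$ and no function $\hat\beta_E(s,\cdot)$ changes sign on $(a-2,a)$, then $b=L$ or $\Delta\ge c\rho^{\,b-a}$.*

*(c) If row $1$ is null for both $\beta$ and $\hat\beta_E$, and $\Delta<c\rho^L$, then $b=L$.*

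Part (c) places no restriction on the signs of $\beta$ or on the shape of its support within the interior rows.

**Corollary 1.** *Assume C.1 and C.2, let $k\in\{3,4\}$, and let the first and last rows be null for $\beta\ne0$. With probability tending to one, $\hat\beta_E$ is non-null on every row above the support of $\beta$, or on every row below it.*

For some predictors, no part of the null region is recovered. Define $\varphi\in U$ by $K(\varphi,u)=\int u$ for all $u\in U$.

**Theorem 3.** *Assume C.1–C.3 with $k\in\{3,4\}$, $a>a_0$ and $\lambda_s=o(\lambda_L)$. Suppose that $\varphi>0$. With probability tending to one, $\hat\beta_E\ne0$ almost everywhere on $\mathcal S\times\mathcal T$, whereas $\hat\beta_W$ has exactly the null region of $\beta$.*

If $\int E[X(s)X(s')]\,ds'$ does not depend on $s$, then $\varphi$ is a positive constant. This covers every stationary periodic predictor satisfying C.1.

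The false values are small, although they are not zero.

**Proposition 1.** *Let $\beta$ vanish for $t>a$, $\lambda_t=0$ and $\Delta(\hat\beta_E)\le1/2$. There are $C$ and $\theta<1$, depending only on $k$, such that for integers $j\ge a$,*

$$
\|\hat\beta_E1_{\{t>j\}}\|_1\le C\theta^{\,j-a}\lambda_L^{-1}\sum_i\|Y_i\|^2 .
$$

## 4. A Smooth-Data Example

The approximation of the penalty is meant for many knots. We now keep the data fixed, take $\mathcal T=[0,1]$ with $L$ equal knot intervals, and let $L\to\infty$. The space $U$ may vary with $L$, and no function is assumed to be a spline.

Let $k=4$, $\lambda_t=0$ and $m_s\ge1$. Assume that $F$ is strictly convex and that, for some $\kappa>0$ and some function $y$,

$$
\sum_iX_i(s)\int X_i=\kappa,\qquad \sum_iX_i(s)Y_i(t)=\kappa\,y(t). \tag{4}
$$

For instance, take $X_1=1$, $X_2=s-1/2$, $Y_1=y$ and $Y_2=0$, with bicubic splines, $m_s=2$ and any $\lambda_s>0$. Put $\lambda=\lambda_L/(2\kappa)$.

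**Theorem 4.** *In this setting, let $y\in C^2[0,1]$ and $0<t^*<t'<1$ satisfy*

$$
y>\lambda\ \text{on }[0,t^*),\qquad |y|<\lambda\ \text{on }(t^*,1],\qquad y'(t^*)<0,\qquad y\ge\lambda/4\ \text{on }[t^*,t'].
$$

*Both estimators converge in $L^2$ to $(y(t)-\lambda)_+$, which vanishes for $t\ge t^*$. There are $C,\delta>0$ such that, for all large $L$:*

*(a) $\hat\beta_W=0$ for $t\ge t^*+C/L$;*

*(b) $\hat\beta_E\ne0$ almost everywhere on $\mathcal S\times[0,t']$ whenever $\operatorname{dist}(Lt^*,\mathbb Z)\le\delta$.*

The integers $L$ in (b) have positive density, by periodicity if $t^*$ is rational and by equidistribution otherwise. Along them, the two null regions differ by an area of at least $t'-t^*-o(1)$.

## 5. Conclusion

Replacing the functional LASSO penalty by a weighted norm of the coefficients changes the selection properties of the S-LASSO estimator. In the settings of Theorems 3 and 4, this replacement is what produces the zeros. The results support the estimator that Centofanti et al. (2022) compute. They also show that a sign consistency theorem for it cannot be transferred to the exact penalty by an approximation argument alone.

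Three questions remain open. We have not proved propagation for $k\ge5$. For cubic splines with noise and a growing number of knots, Theorem 2(b) guarantees only a number of false rows of order $\log(1/\Delta)$. Finally, we have not treated a roughness penalty in $t$ comparable to the LASSO penalty.

## Supplementary Material

### A. Spline lemmas

We use three standard facts (de Boor, 2001; Karlin, 1968). A combination of $j$ consecutive B-splines has at most $j-1$ sign changes. A spline of order $k$ on $\mathbb R$ with integer knots and support in $[0,l]$ is a combination of the $l-k+1$ B-splines supported there. A Gram matrix of B-splines is totally nonnegative, meaning that all its minors are nonnegative.

**Lemma A.1.** *Let $S$ be the Schur complement of a leading block in a B-spline Gram matrix $W$, indexed as in $W$. Then $0\le S_{ij}\le W_{ij}$ and $S_{jj}>0$.*

*Proof.* One elimination step replaces $W_{ij}$ by $W_{ij}-W_{i1}W_{1j}/W_{11}$. This increases no entry and preserves positive definiteness. It preserves total nonnegativity by Sylvester's determinant identity. Iterate. ∎

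For functions of one variable, define

$$
J(u,v)=\int_{\{u\ne0\}}\operatorname{sign}(u)\,v-\int_{\{u=0\}}|v| .
$$

On a bounded interval, the derivative of the $L^1$ norm at $u$ in the direction $-v$ is $-J(u,v)$. Also, $J$ is 1-Lipschitz in $v$ for the $L^1$ norm.

Let $k\in\{3,4\}$, and let $N$ be the B-spline with knots $0,1,\dots,k$. By Schoenberg (1973),

$$
\sum_j\langle N,N(\cdot-j)\rangle\zeta^j\ \propto\ \Pi(\zeta)\Pi(1/\zeta),\qquad \Pi(\zeta)=\prod_{i=1}^{k-1}(1+\rho_i\zeta).
$$

The numbers $-\rho_i$ are the roots in $(-1,0)$ of the Euler–Frobenius polynomials below.

| $k$ | Polynomial coefficients | $\rho_1,\rho_2,\dots$ |
|---|---|---|
| 3 | $1,26,66,26,1$ | $0.430575,\ 0.043096$ |
| 4 | $1,120,1191,2416,1191,120,1$ | $0.535280,\ 0.122555,\ 0.009149$ |

We write $\rho$ for the value of $\rho_1$ when $k=4$. Define

$$
\frac1{\Pi(-\zeta)}=\sum_{j\ge0}h_j\zeta^j,\qquad g(x)=\sum_{j\ge0}(-1)^jh_jN(x+1-j).
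$$

This is the one-sided orthogonalization of the B-splines that underlies the construction of Strömberg (1983). The product $\langle g,N(\cdot+1-l)\rangle$ is proportional to the coefficient of $\zeta^l$ in $\Pi(1/\zeta)$. Hence

$$
g\perp N(\cdot-j)\qquad\text{for all }j\ge0. \tag{5}
$$

The sequence $(h_j)$ is a convolution of geometric sequences, so it is log-concave. The ratios $r_j=h_{j+1}/h_j$ therefore decrease to $\rho_1$. Also $\rho_1^j\le h_j\le1.4\rho_1^j$ and $\|g\|_1\le\sum h_j<2.5$.

**Lemma A.2.** *Let $u$ be a spline of order $k$ on $\mathbb R$ with integer knots, vanishing for $x\le0$ and positive on $(0,1)$.*

*(a) If $k=3$, then $J(u,g)>0.007$.*

*(b) If $k=4$ and $u$ does not take both signs on $(d,d+2)$ for some integer $d\ge0$, then $J(u,g)\ge\rho^d/18$.*

*Proof.* (a) We show that more than half of the mass of $g$ lies in $(0,1)$. This is the concentration criterion familiar from Donoho and Logan (1992). The refinement equation is

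$$
4N(x)=N(2x)+3N(2x-1)+3N(2x-2)+N(2x-3).
$$

Each refined B-spline has integral $1/2$. Since $1/3<r_j<1$, it follows that

$$
\|g\|_1\le\frac18\Big[4+\sum_{j\ge1}\big\{(3h_{j-1}-h_j)+(3h_j-h_{j-1})\big\}\Big]=\frac14+\frac1{2\Pi(-1)}<1.1677 .
$$

On $(0,1)$ we have $g>0$, and $2\int_0^1g=(4-h_1)/3>1.1754$. Thus $J(u,g)\ge2\int_0^1g-\|g\|_1>0.007$.

(b) *Step 1: integrals of $g$ from a knot.* For an integer $i\ge1$, put $I_i(\xi)=(-1)^{i-1}\int_i^\xi g$. We claim that

$$
I_i(\xi)\ge0\quad(\xi\ge i),\qquad I_i(\xi)\ge h_{i-1}/36\quad(\xi\ge i+1). \tag{6}
$$

Set $h_{-1}=0$. The coefficient in $g$ of the B-spline centred at $j\ge0$ is $c_j=(-1)^{j-1}h_{j-1}$. The Bernstein coefficients of $g$ on $[j,j+1]$ are

$$
g(j),\quad \frac{2c_j+c_{j+1}}3,\quad\frac{c_j+2c_{j+1}}3,\quad g(j+1),
\qquad\text{where } g(j)=\frac{c_{j-1}+4c_j+c_{j+1}}6 .
$$

We have $r_0=h_1=0.66698\ldots$, $h_2=0.37324\ldots$, and $0.535<r_j<0.56$ for $j\ge1$. So the four Bernstein coefficients nearest to a knot $j\ge1$, two from each side, have the sign of $c_j$. Their sum is $4g(j)$. For $j\ge2$, the ratio $6|g(j)|/h_{j-1}$ lies in $[1.57,1.98]$, so $|g(j)|$ decreases with $j$.

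The Bernstein coefficients of $I_i$ are the successive partial sums of those of $(-1)^{i-1}g$, divided by four. They start at zero and increase for two steps, to $(8h_{i-1}-h_{i-2}-3h_i)/24$. Over the next four steps they decrease by $|g(i+1)|$, then they increase by $|g(i+2)|$, and so on. From the second step onward they are therefore at least

$$
\frac{8h_{i-1}-h_{i-2}-3h_i}{24}-|g(i+1)|=\frac{12h_{i-1}-h_{i-2}-19h_i+4h_{i+1}}{24}.
$$

For $i=1$ the last numerator exceeds $0.8$. For $i\ge2$ it is at least

$$
h_{i-1}\{12-1.87-0.56\,(19-4\times0.535)\}>0.68\,h_{i-1}.
$$

A polynomial is bounded below by its smallest Bernstein coefficient, which proves (6).

*Step 2: sign changes.* Let $z=\operatorname{sign}u$ where $u\ne0$, and $z=-\operatorname{sign}g$ elsewhere. Then $J(u,g)=\int zg$. Put $u_\epsilon=u-\epsilon\{g-N(\cdot+1)\}$.

Any knot interval in $(0,\infty)$ on which $u$ vanishes lies in $[4,\infty)$, where $N(\cdot+1)=0$. Hence $\operatorname{sign}u_\epsilon\to z$ almost everywhere on $(0,\infty)$ as $\epsilon\downarrow0$. On $(0,j)$, $u_\epsilon$ is a combination of $j$ B-splines, so $z$ has at most $j-1$ sign changes there. The successive sign changes $\xi_1<\xi_2<\cdots$ of $z$ on $(0,\infty)$ thus satisfy $\xi_i\ge i$. We set $\xi_i=\infty$ if there are fewer than $i$ of them.

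Moreover, $\xi_i\ge i+1$ for some $i\le d+1$. Indeed, if $u$ vanishes on neither knot interval in $(d,d+2)$, then $z$ is constant almost everywhere there, and $\xi_{d+1}\ge d+2$. Otherwise, let $(l,l+1)$ be the first knot interval in $(0,\infty)$ on which $u$ vanishes. Then $4\le l\le d+1$, and $u1_{(0,l)}$ is a combination of $l-3$ B-splines. So $\xi_{l-3}\ge l$.

*Step 3: comparison with a square wave.* As is usual in $L^1$ approximation (Pinkus, 1989), we subtract a sign function orthogonal to the splines. Let $\sigma(x)=(-1)^{\lfloor x\rfloor}$. The integrals of $N$ over its four knot intervals are $(1,11,11,1)/24$, so $\int\sigma g=0$.

We have $g=0$ for $x\le-1$, and $z=\sigma=-1$ on $(-1,0)$. Almost everywhere on $(0,\infty)$,

$$
z-\sigma=2\sum_{i\ge1}(-1)^{i-1}1_{(i,\xi_i)} .
$$

Since $g$ decays exponentially, we may integrate term by term. By (6) and Step 2,

$$
J(u,g)=2\sum_iI_i(\xi_i)\ge\rho^d/18.\qquad∎
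$$

For $b<L$, let $g_b(t)=g(b-t)$ on $\mathcal T$. By (5), $g_b\perp\psi_j$ for $k\le j\le b$. Let $\tilde g_b$ be the orthogonal projection of $g_b$ on $V_b^\perp$.

**Lemma A.3.** *There are absolute constants $a_0\ge4$ and $c_1>0$ such that the following holds for $a_0\le a\le b<L$. We have $\|\tilde g_b\|_1\le3$. If $u\in V_b$ is positive on $(b-1,b)$, then $J(u,\tilde g_b)\ge c_1$ when $k=3$. When $k=4$ and, in addition, $u$ does not change sign on $(a-2,a)$, we have $J(u,\tilde g_b)\ge c_1\rho^{\,b-a}$.*

*Proof.* Of the products $\langle g_b,\psi_j\rangle$ with $j\le b$, only the first $k-1$ can be nonzero, and these are $O(\rho^b)$. The Gram matrix of $\psi_1,\dots,\psi_b$ is banded. By stability of the B-spline basis, its eigenvalues lie in a fixed compact subset of $(0,\infty)$. The inverses of such matrices are uniformly bounded on $\ell^1$ (Demko, 1977). Hence $\|g_b-\tilde g_b\|_1=O(\rho^b)$.

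Extend $u$ to $t<0$ by its first polynomial piece and to $t>L$ by zero. Apply Lemma A.2 to $x\mapsto u(b-x)$, with $d=b-a$. Restricting the integral to $\mathcal T$ and replacing $g_b$ by $\tilde g_b$ changes $J$ by $O(\rho^b)=O(\rho^{a_0})\rho^{\,b-a}$. Choose $a_0$ large. ∎

### B. Proofs of the main results

Under C.1 and C.2, either objective, centred at $\beta$ and divided by $n$, converges pointwise in probability to a strictly convex quadratic minimized at $\beta$. Minimizers of convex functions then converge in probability, as in Knight and Fu (2000). Both estimators are therefore consistent, and so are their versions restricted to any subspace containing $\beta$. Since $\langle\Xi,\alpha\rangle=O_p(\sqrt n)$ for each $\alpha$, the quantity $\Delta$ tends to zero in probability at all these estimators.

**Proof of Theorem 1.** Put $w_j=\int\psi_j$. For $v=\sum v_j\psi_j$, define

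$$
\pi_E(v)=\int_0^av+\int_a^L|v|,\qquad \pi_W(v)=\sum_{j\le a}w_jv_j+\sum_{j>a}w_j|v_j| .
$$

Consider a spline whose coefficients have the signs in C.3, and a direction $\alpha=\sum_i\psi^s_i\otimes v^{(i)}$. The derivative of $\|\cdot\|_1$ is then $\int\pi_E(\alpha(s,\cdot))\,ds$, and that of $\|\cdot\|_w$ is $\sum_i\pi_W(v^{(i)})\int\psi_i^s$.

Suppose that the relevant functional $\pi$ is positive on $V_a^\perp\setminus\{0\}$. By compactness, $\pi(v)\ge\eta\|v\|_1$ on $V_a^\perp$ for some $\eta>0$. Let $\bar\beta$ minimize the objective over $U\otimes V_a$. With probability tending to one, its coefficients have the signs in C.3, $\Delta(\bar\beta)<\eta$, and $F$ is strictly convex.

Write a direction as $\alpha_1+\alpha_2$, with $\alpha_1\in U\otimes V_a$ and $\alpha_2\in U\otimes V_a^\perp$. The component $\alpha_1$ enters the derivative of the objective at $\bar\beta$ linearly, and contributes zero by optimality. By (3), $\alpha_2$ contributes at least $\lambda_L(\eta-\Delta(\bar\beta))\|\alpha_2\|_1\ge0$. So $\bar\beta$ is the unique unrestricted minimizer. For (a) and (b), it remains to check positivity of $\pi$.

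(a) Let $W$ be the Gram matrix of the $\psi_j$, and let $S$ be the Schur complement of its leading $a\times a$ block. Put $\sigma_j=\sum_{i>a}S_{ij}$. Since $\sum_iW_{ij}=w_j$, Lemma A.1 gives $0<\sigma_j\le w_j$. For $v\in V_a^\perp$,

$$
\sum_jw_jv_j=\sum_{i>a}\langle\psi_i,v\rangle=\sum_{j>a}\sigma_jv_j .
$$

Therefore

$$
\pi_W(v)=\sum_{j>a}\{(\sigma_j-w_j)v_j+w_j|v_j|\}\ge\sum_{j>a}\sigma_j|v_j|,
$$

which is positive unless $v=0$.

For (b) and (c), let $p^\circ$ denote the residual of $p\in L^2(0,a)$ after projection on $V_a$. Put $Q(p,q)=\int_0^ap^\circ q^\circ$.

(b) For $k=1$, the elements of $V_a^\perp$ vanish on $(0,a)$, and positivity is clear. Let $k=2$ and $v\in V_a^\perp$. On $(0,a)$, both $1-\psi_{a+1}$ and $v-v(a)\psi_{a+1}$ are restrictions of elements of $V_a$. Hence

$$
\Big|\int_0^av\Big|=|v(a)|\,Q(\psi_{a+1},\psi_{a+1})\le|v(a)|/3 .
$$

On the other hand,

$$
\int_a^L|v|\ge|v(a)|\min_\gamma\int_0^1|1-\gamma x|\,dx=(\sqrt2-1)|v(a)| .
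$$

Since $\sqrt2-1>1/3$, we get $\pi_E(v)>0$ unless $v$ vanishes on $(a,L)$. In that case $v=0$.

(c) Use the B-spline basis on $[0,a]$ with a $k$-fold knot at $a$. Its first $a$ elements span $V_a$, and $Q$ is the corresponding Schur complement applied to the remaining coefficients. The polynomials $(a-t)^r$, $0\le r<k$, have nonnegative coefficients in this basis by Marsden's identity. Lemma A.1 gives $Q(1,(a-t)^r)\ge0$.

Let $v$ be the projection of $(a+1-t)_+^{k-1}$ on $V_a^\perp$. On $(a-1,a)$, every element of $V_a$ is a multiple of $(a-t)^{k-1}$. The binomial expansion therefore yields

$$
\int_0^av=Q\big(1,(a+1-t)^{k-1}\big)\ge Q(1,1)\ge\min_\gamma\int_0^1(1-\gamma x^{k-1})^2dx=\Big(1-\frac1k\Big)^2 .
$$

Also $\int_a^L|v|=1/k$. Thus $\pi_E(-v)\le1/k-(1-1/k)^2<0$ for $k\ge3$.

With probability tending to one, the coefficients of $\hat\beta_E$ with $j\le a$ are positive and $\Delta(\hat\beta_E)\|v\|_1<-\pi_E(-v)$. On this event $\hat\beta_E\notin U\otimes V_a$, since otherwise $-1\otimes v$ would be a descent direction by (3). ∎

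**Proof of Remark 1.** Comparison with the zero function bounds the residual sum of squares by $\sum\|Y_i\|^2$. So $\hat\beta_E=O_p(1)$ for any tuning. If its signs are correct, optimality in the direction $-1\otimes v$ above requires

$$
2\langle\Xi,1\otimes v\rangle\ge\lambda_L\{-\pi_E(-v)-o_p(1)\}.
$$

The left side is a sum of centred i.i.d. variables with finite variance. It is positive with probability at most $1/2+o(1)$. ∎

**Proof of Theorem 2.** Suppose that a row $j>a$ is null for $\hat\beta_E$. Then $\alpha=\hat\beta_E1_{\{t>j\}}$ belongs to $U\otimes V$. By (2), the derivative of the objective in the direction $-\alpha$ is at most $-\lambda_L(1-\Delta)\|\alpha\|_1$. Hence $\alpha=0$, which proves the first assertion.

Now suppose that $b<L$. On row $b$ we have $\hat\beta_E(s,t)=\gamma(s)(b-t)^{k-1}$, with $0\ne\gamma\in U$. When $\gamma(s)\ne0$, the spline $u_s=\operatorname{sign}(\gamma(s))\hat\beta_E(s,\cdot)\in V_b$ is positive on $(b-1,b)$.

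Let $v\in V$ be orthogonal to all the functions $\beta(s,\cdot)$ and $\hat\beta_E(s,\cdot)$. Optimality in the direction $-\gamma\otimes v$, together with (3), gives

$$
\int_{\mathcal S}|\gamma(s)|\,J(u_s,v)\,ds\le\Delta\,\|\gamma\|_1\|v\|_1 . \tag{7}
$$

Taking $v=\tilde g_b$ and using Lemma A.3 proves (a) and (b) for any $c\le c_1/3$.

In case (c), all those functions lie in the span of $\psi_{k+1},\dots,\psi_b$. So $v=g_b$ is admissible. Extend $u_s$ by zero to $\mathbb R$, which can only decrease $J$. Lemma A.2, with $d=b-1$, gives $J(u_s,g_b)\ge0.007\rho^L$ for both orders. This contradicts (7) if $c\le0.007/2.5$. ∎

**Proof of Corollary 1.** With probability tending to one, the first and last non-null rows of $\beta$ are non-null for $\hat\beta_E$, and $\Delta<c\rho^L$. If row $1$ is null for $\hat\beta_E$, apply Theorem 2(c). Otherwise, apply the first assertion of Theorem 2 after reflecting $\mathcal T$. ∎

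**Proof of Theorem 3.** Let $\tau_n=\lambda_L/(2n)$. Evaluate the exact objective at $\beta+\tau_n\alpha$, subtract its value at $\beta$, and divide by $\lambda_L\tau_n$. The result is convex in $\alpha$ and converges pointwise in probability to the strictly convex function

$$
\frac12\int_{\mathcal T}K(\alpha(\cdot,t),\alpha(\cdot,t))\,dt+\int_{\mathcal S}\pi_E(\alpha(s,\cdot))\,ds . \tag{8}
$$

Let $v_0$ minimize $\frac12\|v\|^2+\pi_E(v)$ over $V$. Since $\varphi>0$ and $K(\varphi,u)=\int u$, the derivative of (8) at $\varphi\otimes v_0$ in the direction $\alpha$ is

$$
\int_{\mathcal S}\big\{\langle v_0,\alpha(s,\cdot)\rangle+\pi_E'(v_0;\alpha(s,\cdot))\big\}\,ds\ge0 .
$$

Hence $(\hat\beta_E-\beta)/\tau_n\to\varphi\otimes v_0$ in probability.

Suppose that $v_0$ vanishes on a knot interval in $(a,L)$. Setting it to zero on all later intervals does not increase its objective, so by uniqueness it already vanishes there. Let $b\ge a$ be the smallest index with $v_0\in V_b$; then $b<L$.

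For small $\epsilon>0$, the spline $u_\epsilon=(a-t)_+^{k-1}+\epsilon v_0\in V_b$ has a fixed sign $\varsigma=\pm1$ on $(b-1,b)$, and is positive on $[a-3,a-1]$. By Lemma A.3 with $a-1$ in place of $a$, $J(\varsigma u_\epsilon,\tilde g_b)$ is bounded below by a positive constant. As $\epsilon\downarrow0$, it tends to $-\pi_E'(v_0;-\varsigma\tilde g_b)$. Since $\langle v_0,\tilde g_b\rangle=0$, this contradicts the optimality of $v_0$.

Thus $\varphi\otimes v_0$ is a nonzero polynomial on each of the finitely many grid rectangles in the null region. With probability tending to one, so is $\hat\beta_E$. The same holds on the other rectangles by consistency. The assertion about $\hat\beta_W$ is Theorem 1(a). ∎

**Proof of Proposition 1.** Let $T_j$ be the value at $\hat\beta_E$ of

$$
2A(f,f)+2\lambda_s\|\partial_s^{m_s}f\|^2+\tfrac12\lambda_L\|f\|_1,
$$

with all integrals restricted to $t>j$. For $a\le j\le L-k$, let $\alpha$ be the part of $\hat\beta_E$ built from the $\psi_l$ with $l\ge j+k$. It vanishes for $t<j$ and equals $\hat\beta_E$ for $t>j+k$.

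On $(j,j+k)$ this truncation is bounded in $L^1$ and $L^2$ by a constant depending only on $k$, by local linear independence of the B-splines. Optimality in the direction $-\alpha$, (2) and the Cauchy–Schwarz inequality give $T_{j+k}\le C(T_j-T_{j+k})$. Hence $T_{j+k}\le\frac{C}{1+C}T_j$. Finally, comparison with the zero function gives $T_a\le10\sum\|Y_i\|^2$. ∎

**Proof of Theorem 4.** By (4), replacing $\alpha$ by its average over $s$ increases neither $F$ nor either penalty. By uniqueness, each estimator is therefore a function $f$ of $t$ alone. It minimizes $\frac12\|f-y\|^2$ plus $\lambda$ times its penalty.

*Step 1: rescaling.* Let $j^*$ be an integer nearest to $Lt^*$, and put $x=j^*-Lt$ and $\vartheta=j^*-Lt^*$. Multiply all function values by $L/|y'(t^*)|$. We keep the name $f$ for the rescaled estimate, and write $q$ and $\Lambda$ for the rescaled $y-\lambda$ and $\lambda$. Then

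$$
q(\vartheta)=0,\quad q'(\vartheta)=1,\quad q'=O(1),\quad q''=O(1/L),\quad \Lambda\asymp L .
$$

Write $q=q_+-q_-$. For some $c_2>0$ we have $c_2|x-\vartheta|\le q_-(x)\le(2-c_2)\Lambda$ when $x<\vartheta$.

The exact estimate minimizes $\frac12\|f-q\|^2+2\Lambda\int f_-$. Equivalently, it minimizes

$$
D(f)=\|f-q_+\|^2+2\int fq_-+4\Lambda\int f_-\ \ge\ \|f-q_+\|^2 .
$$

The weighted estimate minimizes a function that is at least $D$, and that equals $D$ when the coefficients are nonnegative.

Let $\tilde f$ be Schoenberg's approximation to $q_+$, whose coefficients are the values of $q_+$ at the knot averages. This approximation is local and reproduces linear functions. Its error is $O(1/L)$ for $x\ge4$, is $O(1)$ for $|x|\le4$, and vanishes for $x\le-4$. Hence, for both estimates,

$$
\|f-q_+\|^2\le D(\tilde f)=O(1).
$$

In the original units this proves the convergence in $L^2$.

*Step 2: proof of (a).* If the coefficient of a B-spline $\psi$ in the weighted estimate is nonzero, then $\langle f-q,\psi\rangle/\int\psi$ equals $0$ or $2\Lambda$. By Step 1, this ratio is $\langle q_-,\psi\rangle/\int\psi+O(1)$. The bounds on $q_-$ exclude both values when $\psi$ is supported in $x\le-C$, for $C$ and $L$ large.

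*Step 3: the edge of the exact estimate.* Suppose that (b) fails for every $\delta$. Then, along a sequence with $L\to\infty$ and $\vartheta\to0$, the exact estimate $f$ vanishes on a knot interval that meets $\{t\le t'\}$.

Along this sequence, $\tilde f\to x_++(1-|x|)_+^3/6$ locally uniformly. So $D(\tilde f)\to1/126+1/60<0.025$, and eventually

$$
\|f-q_+\|^2\le0.025,\qquad \|f-q_+\|<0.16 . \tag{9}
$$

On a unit interval, the supremum norm of a cubic is at most four times its $L^2$ norm, and $q$ is within $O(1/L)$ of a linear function. Since $q\ge0.9$ for $x\ge1$, (9) gives $f>0$ for $x\ge1$.

Next, $f$ cannot vanish on $(0,1)$ or on $(-1,0)$. Otherwise $f=\gamma x^3$ on $(0,1)$, and $\int_0^1(x-\gamma x^3)^2dx\ge4/75$ would contradict (9).

So there is a largest integer $b$ such that $f=0$ on $(b-1,b)$, and $b\le-1$. On $(b,b+2)$,

$$
f(x)=\gamma(x-b)^3+\gamma'(x-b-1)_+^3,\qquad\gamma\ne0 . \tag{10}
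$$

The optimality conditions provide a measurable function $\nu$ with values in $[0,1]$, equal to $0$ where $f>0$ and to $1$ where $f<0$, such that

$$
\langle f-q,v\rangle=2\Lambda\int\nu v\qquad\text{for every cubic spline }v\text{ with integer knots}. \tag{11}
$$

Let $B_j=N(\cdot+2-j)$ be the B-spline centred at $j$, and put $m_j=\langle f-q,B_j\rangle$. By (9), $m_j=\langle q_-,B_j\rangle+O(1)$. The assumption $y\ge\lambda/4$ gives $q_-\le\frac34\Lambda+O(1)$ for $x\ge b-2$. Therefore

$$
\int\nu B_j\le\tfrac38+o(1),\qquad j=b,\ b+1,\ b+2. \tag{12}
$$

If $\gamma<0$, then $\int\nu B_b\ge11/24$, contrary to (12). So $\gamma>0$. By (10), there is $\ell\in[0,1)$ such that $\nu=0$ on $(b,b+2-\ell)$ and $\nu=1$ on $(b+2-\ell,b+2)$.

*Step 4: a necessary inequality.* Put $G=4B_{b+1}-B_b-B_{b+2}$, which is symmetric about $b+1$. For $0\le u\le1$,

$$
G(b+2+u)=-\tfrac16u(12-18u+7u^2),\qquad G(b+2-u)=2u+3u^2-\tfrac83u^3 .
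$$

Beyond $b+3$ we have $G=-B_{b+2}$. Hence $G\le0$ outside $(b,b+2)$, and

$$
\int\nu G\le\ell^2+\ell^3-\tfrac23\ell^4,\qquad \int\nu B_{b+2}\ge\tfrac23\ell-\tfrac13\ell^3+\tfrac18\ell^4 . \tag{13}
$$

The last expression increases with $\ell$ and exceeds $0.398$ at $\ell=3/4$. So (12) forces $\ell<3/4$. By (11) and (13),

$$
4m_{b+1}-m_b-m_{b+2}\le\omega(\ell)\,m_{b+2},\qquad
\omega(\ell)=\frac{\ell+\ell^2-\frac23\ell^3}{\frac23-\frac13\ell^2+\frac18\ell^3}. \tag{14}
$$

The function $\omega$ is increasing on $[0,1]$, with $\omega(0)=0$ and $\omega(3/4)<1.94$.

*Step 5: no position of the edge is possible.* After passing to a subsequence, one of three cases occurs.

Suppose that $b\to-\infty$. The three numbers $m_j$ in (14) are then $q_-(b)+O(1)$, and $q_-(b)\to\infty$. Dividing (14) by $q_-(b)$ gives $2\le1.94$, which is false.

Suppose that $b\le-2$ is constant. Then $m_{b+2}=O(1)$, so (11) and (13) give $\ell\to0$. The right side of (14) tends to zero. The product $\langle x_-,B_j\rangle$ equals $7/30$ for $j=0$, $121/120$ for $j=-1$, and $|j|$ for $j\le-2$. Hence $\langle x_-,G\rangle\ge1.8$. Since $\|G\|\le6$, (9) shows that the left side of (14) is at least $1.8-0.96-o(1)$. This is a contradiction.

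Suppose finally that $b=-1$. Since $f>0$ for $x\ge1$, we have $\ell=0$ and $\nu=0$ for $x>-1$. Put

$$
H(x)=g(x+2)-(4-h_1)g(x+1).
$$

For $x\le-1$ we have $H=B_{-1}-4B_0=-G\ge0$. So (11) gives $\langle f-q,H\rangle\ge0$.

The spline $f$ is a combination of the $B_j$ with $j\ge1$, with coefficients $O(L)$. By (5), these B-splines are orthogonal to $H$ on $\mathbb R$. As $H$ is exponentially small beyond the end of the domain, $\langle f,H\rangle\to0$. By dominated convergence, $\langle q,H\rangle\to\int xH(x)\,dx$. Consequently $\int xH(x)\,dx\le0$.

However, the generating function of the $h_j$ gives

$$
\int g=\frac1{\Pi(1)},\qquad\int xg(x)\,dx=\frac{1-\mu}{\Pi(1)},\qquad\mu=\sum_{i=1}^3\frac{\rho_i}{1+\rho_i}=0.46689\ldots
$$

Thus

$$
\Pi(1)\int xH(x)\,dx=(3-h_1)\mu-1>0.08 .
$$

This contradiction proves (b). ∎
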